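# A Short Proof of the Representation Theorem for Mixtures of Species Sampling Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bassetti and Ladelli showed that a mixture of species sampling sequences (mSSS) can be written, almost surely, by labelling the blocks of a latent exchangeable partition with an independent exchangeable sequence. We give a shorter proof of their theorem, allowing an arbitrary random base measure and a dust component. Two elementary observations show that the three descriptions of an mSSS produce the same law, and a single disintegration lemma turns this into almost sure equality. No random rearrangement of the atoms is constructed, and Kingman's theorem is not used. We also determine exactly when a given set of atoms can be kept in the representation.

**Keywords:** species sampling models; exchangeable random partitions; paintbox; almost sure representation

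## 1. Introduction

Many priors in Bayesian nonparametrics, starting with the Dirichlet process [1], are laws of random probability measures

$$P=\sum_{j\ge1}p_j\delta_{Z_j}+\Big(1-\sum_{j\ge1}p_j\Big)H, \tag{1}$$

whose atoms $Z_j$ are drawn from a base measure $H$ independently of the weights $p_j$. When $H$ is deterministic and diffuse, the ties in a sample from $P$ form an exchangeable partition whose blocks carry i.i.d. labels; see Pitman [2]. When $H$ has atoms, as in spike-and-slab and hierarchical models [3,4], different blocks may receive the same label, and the partition can no longer be read from the sample.

Bassetti and Ladelli [5] let $H$ be an arbitrary random probability measure and call a sample from (1) a *mixture of species sampling sequences* (mSSS). Their main result (Propositions 2 and 3 in [5]) can be outlined as follows. The precise statement is in Section 3.

*Up to an extension of the probability space, these properties of a sequence $\xi$ are equivalent:*

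1. *$\xi$ is an mSSS;*
2. *$\xi_n=Z_{I_n}$ a.s., for indices $I_n$ drawn from the weights independently of the $Z_j$;*
3. *$\xi_n=Z'_{\mathscr C_n(\Pi)}$ a.s., where $\Pi$ is a paintbox partition for the weights, $\mathscr C_n(\Pi)$ is the number of the block containing $n$, and $Z'$ is a copy of $(Z_j)_{j\ge1}$ independent of $\Pi$.*

For deterministic $H$ and weights summing to one, the equality in law of these constructions is Proposition 1 of Bassetti, Casarin and Rossini [4], and the almost sure version is Proposition 1 of [6]. In both [5] and [6], the passage between properties 2 and 3 is made path by path. In one direction, the atoms are listed in the random order in which they are visited, and the list is completed if it is finite. In the other, an almost sure form of Kingman's theorem supplies the indices, and unvisited positions are filled with new atoms. Each direction then needs a check of the law of the new sequence and of its independence from the indices.

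We show that both constructions can be omitted. Each of the three properties holds if and only if $\xi$ has one specific law, so it is enough to compare laws, and this can be done with *deterministic* indices.

The tools are not new. The comparison of laws extends the one in [4]. The passage to almost sure equality is the standard transfer lemma [7], which [5] already uses to go from property 1 to property 2. Our contribution is the observation that this lemma also replaces all the pathwise work. We include its proof.

Section 2 fixes the notation, and Section 3 proves the theorem. Section 4 recovers the law of the partition induced by an mSSS. Section 5 compares the proof with the earlier ones, and Appendix A contains the transfer lemma.

## 2. Background Materials

### 2.1. Exchangeable Random Partitions

For a sequence $x=(x_n)_{n\ge1}$, let $\Pi^*(x)$ be the partition of $\mathbb N$ in which $m$ and $n$ share a block exactly when $x_m=x_n$. Number the blocks of a partition $\pi$ by increasing least element, and let $\mathscr C_n(\pi)$ be the number of the block containing $n$. The map $\pi\mapsto\mathscr C(\pi)=(\mathscr C_n(\pi))_{n\geq1}$ identifies the partitions of $\mathbb N$ with a closed subset of $\mathbb N^{\mathbb N}$, so they form a Polish space.

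Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ with sum at most one, and write $p_0=1-\sum_{j\ge1}p_j$ for the *dust*. Let $p$ be a random element of $\nabla$. We call $I=(I_n)_{n\ge1}$ *paintbox indices* for $p$ if the $I_n$ are conditionally independent given $p$, with

$$\mathbb P\{I_n=j\mid p\}=p_j\quad(j\ge1),\qquad \mathbb P\{I_n=-n\mid p\}=p_0. \tag{2}$$

The *paintbox partition* $\Pi^*(I)$ is exchangeable. That is, the probability that its restriction to $[n]=\{1,\dots,n\}$ equals a given partition $\pi$ is a symmetric function $\mathfrak q(\pi)$ of the block sizes. This function, the *exchangeable partition probability function* (EPPF) associated with $p$, determines the law of $\Pi^*(I)$.

Kingman's theorem [8,9] says that the EPPF of any exchangeable partition of $\mathbb N$ arises in this way from a unique law on $\nabla$. We mention it only to explain why starting from the weights leaves out no EPPF. It enters none of the proofs.

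### 2.2. Exchangeable Sequences

Throughout, $\mathbb X$ is a Polish space, $\mathcal L(\cdot)$ denotes a law, and $\overset d=$ denotes equality in law. A sequence $X$ in $\mathbb X$ is *directed* by a random probability measure $P$ if $\mathcal L(X\mid P)=P^{\otimes\mathbb N}$. In that case $P$ is the a.s. weak limit of the empirical measures of $X$, and hence a measurable function of $X$. By de Finetti's theorem [9], the sequences that have a directing measure are precisely the exchangeable ones.

Put $\mathbb Z_*=\mathbb Z\setminus\{0\}$. For a family $z=(z_j)$ and a sequence of indices $i=(i_n)_{n\geq1}$, write $z\circ i=(z_{i_n})_{n\ge1}$. The maps $(z,i)\mapsto z\circ i$ and $i\mapsto\Pi^*(i)$ are measurable.

As in [5], random elements whose existence is asserted may be defined on an extension of the probability space.

## 3. Mixtures of Species Sampling Models

### 3.1. Definitions

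Fix the law of a random probability measure $H$ on $\mathbb X$ and the law of a random element $p$ of $\nabla$. Both are arbitrary. Let $\mathfrak q$ be the EPPF associated with $p$.

**Definition 1.** *A* standard quadruple *is a random element $W=(H,p,Z,I)$, where $H$ and $p$ have the fixed laws and*

- *given $H$, the terms of $Z=(Z_j)_{j\in\mathbb Z_*}$ are i.i.d. with law $H$;*
- *$I$ is a sequence of paintbox indices for $p$;*
- *$(H,Z)$ and $(p,I)$ are independent.*

*Write $Z^+=(Z_j)_{j\ge1}$. A* standard triple *is a random element with the law of $D=(H,p,Z^+)$. A* standard pair *is a random element $(Z',\Pi)$ with the law of $(Z^+,\Pi^*(I))$.*

Thus $(Z',\Pi)$ is a standard pair exactly when $Z'\overset d=Z^+$, the partition $\Pi$ has EPPF $\mathfrak q$, and the two are independent. Each of the three kinds of object has a single law, carried by a Polish space. In the third condition one may equivalently ask that $I$ be independent of $(H,Z)$, as in [5], because $p_j$ is a.s. the limiting frequency of $j$ in $I$.

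For a standard triple $D$, let $P_D$ be the random measure (1), and define a probability measure on $\mathbb X^{\mathbb N}$ by

$$\mu=\mathbb E\big[P_D^{\otimes\mathbb N}\big].$$

**Definition 2** ([5]). *A sequence $\xi$ is an* mSSS *if it is directed by $P_D$ for some standard triple $D$.*

In [5] it is also assumed that $\mathbb P\{p_0<1\}>0$. We do not need this.

### 3.2. The Representation Theorem

The argument rests on two identities.

**Proposition 1.** *Let $(H,p,Z,I)$ be a standard quadruple, and put $D=(H,p,Z^+)$ and $\Pi=\Pi^*(I)$. Then*

$$\mathcal L(Z\circ I\mid D)=P_D^{\otimes\mathbb N} \tag{3}$$

*and*

$$(H,\,p,\,I,\,Z\circ I)\overset d=(H,\,p,\,I,\,Z^+\circ\mathscr C(\Pi)). \tag{4}$$

*In particular, $Z\circ I$ and $Z^+\circ\mathscr C(\Pi)$ both have law $\mu$.*

**Proof.** By Definition 1, given $D$, the variables $I_1,Z_{-1},I_2,Z_{-2},\dots$ are independent, $I_n$ has law (2), and $Z_{-n}$ has law $H$. Now $Z_{I_n}$ is a.s. a function of $D$ and of the $n$-th pair $(I_n,Z_{-n})$ alone. Hence, given $D$, the $Z_{I_n}$ are independent, each with law $\sum_{j\geq1}p_j\delta_{Z_j}+p_0H=P_D$. This is (3).

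For (4), fix a deterministic $i\in\mathbb Z_*^{\mathbb N}$ and put $c=\mathscr C(\Pi^*(i))$. Let $j_1,\dots,j_k$ be the distinct values among $i_1,\dots,i_n$ in order of first occurrence, so that $i_r=j_{c_r}$ for $r\le n$. Given $H$, both $(Z_{j_1},\dots,Z_{j_k})$ and $(Z_1,\dots,Z_k)$ have law $H^{\otimes k}$. Reading the coordinates $c_1,\dots,c_n$ of these two vectors gives

$$(H,Z_{i_1},\dots,Z_{i_n})\overset d=(H,Z_{c_1},\dots,Z_{c_n}).$$

As $n$ is arbitrary, $(H,Z\circ i)\overset d=(H,Z^+\circ c)$. Since $(p,I)$ is independent of $(H,Z)$, integration with respect to the law of $(p,I)$ yields (4). $\square$

We combine these identities with Lemma A1: if $X\overset d=f(Y)$, then $X=f(Y')$ a.s. for some $Y'\overset d=Y$.

**Theorem 1.** *For a random sequence $\xi$ in $\mathbb X$, the following are equivalent:*

- (a) *$\xi$ is an mSSS;*
- (b) *$\xi=Z\circ I$ a.s. for some standard quadruple $(H,p,Z,I)$;*
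- (c) *$\xi=Z'\circ\mathscr C(\Pi)$ a.s. for some standard pair $(Z',\Pi)$;*
- (d) *$\xi$ has law $\mu$.*

**Proof.** Conditioning (3) on $P_D$ shows that (b) implies (a). Taking expectations shows that (a) implies (d). By the last assertion of Proposition 1, (c) also implies (d).

Conversely, by the same assertion, $\mu$ is the image of the law of a standard quadruple under $(h,p,z,i)\mapsto z\circ i$. It is also the image of the law of a standard pair under $(z,\pi)\mapsto z\circ\mathscr C(\pi)$. Lemma A1, applied to these two maps, shows that (d) implies (b) and (c). $\square$

### 3.3. Keeping the Latent Variables

The constructions in [5] preserve some latent variables in passing from one representation to another. The same refinements follow here by including those variables in the map to which Lemma A1 is applied.

**Proposition 2.**

- (i) *A given standard triple $D$ can be completed to a standard quadruple with $\xi=Z\circ I$ a.s. if and only if $\mathcal L(\xi\mid D)=P_D^{\otimes\mathbb N}$.*
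- (ii) *Given a quadruple as in* (b), *statement* (c) *holds with $\Pi=\Pi^*(I)$ and with $Z'$ directed by $H$ and independent of $(p,I)$.*
- (iii) *Given a pair as in* (c), *statement* (b) *holds with $\Pi^*(I)=\Pi$ a.s. and with $H$ the directing measure of $Z'$.*

**Proof.** Let $\bar W=(\bar H,\bar p,\bar Z,\bar I)$ be any standard quadruple, and put $\bar D=(\bar H,\bar p,\bar Z^+)$ and $\bar\Pi=\Pi^*(\bar I)$.

(i) Necessity is (3). If the condition holds, (3) gives $(D,\xi)\overset d=(\bar D,\bar Z\circ\bar I)$. Apply Lemma A1, viewing the right side as a function of $\bar W$.

(ii) By (4), $(H,p,I,\xi)\overset d=(\bar H,\bar p,\bar I,\bar Z^+\circ\mathscr C(\bar\Pi))$. View the right side as a function of $(\bar H,\bar p,\bar I,\bar Z^+)$. Lemma A1 gives $Z'$ such that $(H,p,I,Z')\overset d=(\bar H,\bar p,\bar I,\bar Z^+)$ and $\xi=Z'\circ\mathscr C(\Pi^*(I))$ a.s.

(iii) The directing measure $H'$ of $Z'$ is the limit of its empirical measures, so $(H',Z',\Pi)\overset d=(\bar H,\bar Z^+,\bar\Pi)$. Then (4) gives $(H',\Pi,\xi)\overset d=(\bar H,\bar\Pi,\bar Z\circ\bar I)$. Apply Lemma A1, viewing the right side as a function of $\bar W$. $\square$

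**Remark 1.** The condition in (i) is the sense in which Definition 2 is used in the proof of Proposition 2 in [5]. By Theorem 1 and (3), both readings define the same class of sequences. For a *given* triple, however, they differ.

To see this, let $H$ be uniform on $[0,1]$ and $p=(\frac12,\frac12,0,\dots)$. Put $\xi_1=Z_1$, and let $\xi_2,\xi_3,\dots$ be i.i.d. with law $P_D$ given $D$. By the symmetry of $(Z_1,Z_2)$, we have $\mathcal L(\xi_1\mid P_D)=P_D$, so $P_D$ directs $\xi$. Yet $\mathbb P\{\xi_1=Z_1\}=1$, whereas $\mathbb P\{Z_{I_1}=Z_1\}=\frac12$ in any standard quadruple.

## 4. Random Partitions Induced by an mSSS

For completeness, we recover the principal application of the theorem, Proposition 4 of [5], by the argument given there. Let $\mathfrak q^{(0)}$ be the EPPF of $\Pi^*(Z^+)$. A subscript $n$ on a random partition denotes its restriction to $[n]$.

**Corollary 1.** *Let $\xi$ be an mSSS and $\tilde\Pi=\Pi^*(\xi)$. For every partition $\tilde\pi=\{B_1,\dots,B_k\}$ of $[n]$,*

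$$\mathbb P\{\tilde\Pi_n=\tilde\pi\}=\sum_{\pi}\mathfrak q(\pi)\,\mathfrak q^{(0)}\big(m_1(\pi),\dots,m_k(\pi)\big), \tag{5}$$

*where $\pi$ runs over the refinements of $\tilde\pi$, and $m_r(\pi)$ is the number of blocks of $\pi$ contained in $B_r$.*

**Proof.** Write $\xi=Z'\circ\mathscr C(\Pi)$ as in (c). If $\tilde\Pi_n=\tilde\pi$, then $\Pi_n$ is a refinement $\pi$ of $\tilde\pi$. On $\{\Pi_n=\pi\}$, we have $\tilde\Pi_n=\tilde\pi$ if and only if two blocks of $\pi$ have equal labels exactly when they lie in the same $B_r$. This asks $Z'_1,\dots,Z'_{m_1+\dots+m_k}$ to induce one specified partition, with block sizes $m_1,\dots,m_k$. Independence of $Z'$ and $\Pi$ gives (5). $\square$

The number of refinements having $\lambda_{rj}$ blocks of size $j$ inside $B_r$, for all $r$ and $j$, is

$$\prod_{r=1}^k\frac{|B_r|!}{\prod_j\lambda_{rj}!\,(j!)^{\lambda_{rj}}}.$$

Collecting these equal terms turns (5) into formula (18) of [5].

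## 5. Conclusions and Discussion

Theorem 1 and Proposition 2 contain the representation theorems of [5], including their almost sure form. The proof differs from the earlier ones in three places.

- **Between (a) and (b).** The observation that $Z_{I_n}$ uses only the $n$-th of a sequence of conditionally independent pairs replaces the summation over index vectors in [5,6]. The explicit posterior law of the indices used in [6] is not needed.
- **From (b) to (c).** The atoms are compared along finitely many deterministic indices. There is no random subsequence to analyse and no separate case for finitely many blocks.
- **From (c) to (b).** The same identity is read in the opposite direction. This removes the second rearrangement of the atoms. It also removes the almost sure form of Kingman's theorem, which [5] extracts from the proof in [9].

The independence of labels and partition never has to be verified, since it is part of the law prescribed in Lemma A1. In exchange, the latent variables are drawn from a conditional distribution, whereas [5,6] give explicit formulas relating $Z$ and $Z'$.

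## Appendix A

The next lemma is standard; see Corollary 6.11 in [7]. We derive it from the existence of regular conditional distributions (Theorem 6.3 in [7]), in the following form. If $S$ and $T$ are Polish spaces and $\gamma$ is a probability measure on $T\times S$ with first marginal $\gamma_1$, then $\gamma(dt,ds)=\gamma_1(dt)K(t,ds)$ for some probability kernel $K$.

**Lemma A1** (Transfer). *Let $f:S\to T$ be a measurable map between Polish spaces. Let $X$ be a random element of $T$ defined on $(\Omega,\mathcal F,\mathbb P)$, and let $Y$ be a random element of $S$, defined on any probability space, with $X\overset d=f(Y)$. Then an extension of $(\Omega,\mathcal F,\mathbb P)$ carries a random element $Y'\overset d=Y$ such that $X=f(Y')$ a.s.*

**Proof.** Write the law of $(f(Y),Y)$ as $\mathcal L(X)(dt)K(t,ds)$. Equip $\Omega\times S$ with the probability measure $\mathbb P(d\omega)K(X(\omega),ds)$, whose first marginal is $\mathbb P$, and put $Y'(\omega,s)=s$. Then $(X,Y')\overset d=(f(Y),Y)$. Hence $Y'\overset d=Y$, and $(X,Y')$ lies a.s. in the measurable set $\{(t,s):t=f(s)\}$. $\square$

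## References

1. Ferguson, T.S. A Bayesian analysis of some nonparametric problems. *Ann. Stat.* **1973**, *1*, 209–230.
2. Pitman, J. Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*; IMS Lecture Notes Monograph Series; Institute of Mathematical Statistics: Hayward, CA, USA, 1996; Volume 30, pp. 245–267.
3. Canale, A.; Lijoi, A.; Nipoti, B.; Prünster, I. On the Pitman–Yor process with spike and slab base measure. *Biometrika* **2017**, *104*, 681–697.
4. Bassetti, F.; Casarin, R.; Rossini, L. Hierarchical species sampling models. *Bayesian Anal.* **2020**, *15*, 809–838. Cited from the preprint arXiv:1803.05793.
5. Bassetti, F.; Ladelli, L. Mixture of species sampling models. *Mathematics* **2021**, *9*, 3127.
6. Bassetti, F.; Ladelli, L. Clustering structure for species sampling sequences with general base measure. *arXiv* **2019**, arXiv:1908.10727.
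7. Kallenberg, O. *Foundations of Modern Probability*, 2nd ed.; Springer: New York, NY, USA, 2002.
8. Kingman, J.F.C. The representation of partition structures. *J. Lond. Math. Soc.* **1978**, *18*, 374–380.
9. Aldous, D.J. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII—1983*; Lecture Notes in Mathematics; Springer: Berlin, Germany, 1985; Volume 1117, pp. 1–198.
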